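# Linear-Softmax Distributional Reinforcement Learning with Many Bins: Regularization, Consistency and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

With fixed features, linear expectation-based reinforcement learning (RL) cannot learn a value function outside their span. We show that distributional RL can, using the same features and a convex loss. We study Z-fitted iteration with a linear-softmax histogram of $k$ bins, a norm bound on each bin's weights, $n$ fresh transitions per action and iteration, and one sampled target per transition. We assume that the features are bounded and distinguish states, that next states are absolutely continuous with respect to the data, and that rewards are bounded with a bounded conditional density, which added noise ensures. If $k/n\to\infty$ and the norm bound grows slowly, the iteration learns the optimal value function and an asymptotically optimal policy in every such problem, without realizability or Bellman completeness. The threshold is sharp: if $k\to\infty$ with $k=O(n)$, it fails on a three-state problem for every norm bound. Under concentrability and a Lipschitz optimal value function, order $n^3$ bins give the nonparametric minimax rate up to logarithms. The positive results extend to $T$ iterations with full histogram targets, using order $n^{2T+1}$ bins. The mechanism is that the fit solves an entropic transport problem, whose solution is a local average once different samples occupy different bins.

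## 1 INTRODUCTION

Distributional RL learns the law of the return, although the agent usually acts only on its mean (Bellemare et al., 2017). A common implementation places a linear layer and a softmax on top of state features and trains them with a histogram loss. This often outperforms least squares (Imani & White, 2018; Farebrother et al., 2024). Sun et al. (2021) asked why. They formulated *neural Z-fitted iteration*, interpreted its loss as an entropic regularization, and bounded the generalization gap of the linear-softmax model by a multiple of $k/n$. That bound concerns the loss within one iteration. It does not say whether the learned values are correct.

Existing theory gives little reason to expect correct values from arbitrary fixed features. Linear fitted value iteration is confined to their span and can diverge (Tsitsiklis & Van Roy, 1996). Lyle et al. (2019) proved that several tabular and linear distributional methods have the same means as their expectation-based counterparts, and showed that nonlinear parameterizations can differ. Guarantees for likelihood-based distributional RL assume distributional Bellman completeness (Wu et al., 2023; Wang et al., 2023). Reweighting the data can replace completeness (van der Laan & Kallus, 2025), but the approximation error of the function class remains.

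Consistency in large classes of environments has instead come from growing networks (Fan et al., 2020) or explicit local averaging (Stone, 1977; Gordon, 1995; Ormoneit & Sen, 2002). Local averages can be optimal even when they interpolate the data (Belkin et al., 2019). In those methods, the designer supplies the averaging weights.

In this paper, we show that the linear-softmax histogram loss produces such weights itself. With sampled targets, its minimizer is always a doubly stochastic average of the targets (Theorem 1). When bins far outnumber samples, the average is local and nearly independent of the targets. Under the conditions in Assumption 1, Z-fitted iteration is then consistent in every MDP (Theorem 2), and the condition $k/n\to\infty$ cannot be weakened (Theorem 3). Under Lipschitz and concentrability assumptions, polynomially many bins give a nearly minimax rate (Theorem 4).

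The growing number of parameters does not by itself explain these results. In the example of Theorem 3, the minimizer of the *population* loss ignores the state for every $k$. The *empirical* minimizer is consistent because it overfits the histogram.

## 2 PRELIMINARY KNOWLEDGE

We consider a Markov decision process (MDP) with a standard Borel state space $\mathcal S$, a finite action set $\mathcal A$, rewards in $[-1,1]$ and discount $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$. Episodes may terminate, so the transition kernel $P_a$ of action $a$ is substochastic, and the return after termination is zero. We write $\mathcal T$ for the Bellman optimality operator and $Q^*,V^*$ for the optimal values. States are sampled from a distribution $\rho$ and represented by fixed measurable features $\mathbf x(s)\in\mathbb R^d$ with $\|\mathbf x(s)\|\le1$. Constants $C_d$ depend only on $d$.

**Linear heads vs. the linear-softmax head.** If the mean, the bin probabilities, the quantiles or the particles of a prediction are affine in $\mathbf x(s)$, then so is its value estimate. The linear-softmax head is different. Split $[-H,H]$ into $k$ equal bins with centres $z_j$. For $B\ge1$, let $\mathcal F_B$ consist of the maps

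$$f_j(x)=\frac{c_j e^{\theta_j^\top x}}{\sum_l c_l e^{\theta_l^\top x}},\qquad \|\theta_j\|\le B,\quad c_j\ge0,\quad \sum_j c_j>0. \tag{1}$$

This is the model of Sun et al. (2021, Section 4), with free intercepts $\log c_j$ and a norm bound on each slope. Given features $x_i$ and probability vectors $p_i$ over the bins, the histogram loss is

$$\mathcal L(f)=-\frac1n\sum_{i=1}^n\sum_{j=1}^k p_{ij}\log f_j(x_i). \tag{2}$$

It is convex in $(\theta,\log c)$. Normalizing $\sum_jc_j=1$ makes the parameter set compact, so a minimizer exists. Our results hold for any measurable choice of minimizer.

**Z-fitted iteration with sampled vs. full targets.** Start from $Z_0=0$. Let $Q_t=\mathbb EZ_t$ be the predicted mean and $\pi_t$ its greedy policy. For each action $a$, one iteration does the following.

1. Draw $n$ fresh independent transitions $(s_i,a,r_i,s_i')$ with $s_i\sim\rho$, and put $x_i=\mathbf x(s_i)$.
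2. Form $Y_i=r_i+\gamma Z_t(s_i',\pi_t(s_i'))$. With *full targets*, $p_i$ is the histogram of $Y_i$. With *sampled targets*, $p_i$ is the point mass at the bin of one independent draw of $Y_i$.
3. Minimize (2) over $\mathcal F_B$, and let $Z_{t+1}(s,a)$ take the value $z_j$ with probability $f_j(\mathbf x(s))$.

The sampled loss is an unbiased estimate of the full loss. It is the form used in fitted likelihood estimation (Wu et al., 2023).

**Assumption 1.**

*(i) The feature map is injective.*

*(ii) $\rho P_a\ll\rho$ for every action $a$.*

*(iii) Given $(s,a,s')$, the reward has a density bounded by some $\Lambda\ge1$.*

Part (ii) says that transitions do not lead to regions the data never visit. It allows deterministic dynamics. Coverage of the feature covariance alone would not suffice for any algorithm (Amortila et al., 2020). Part (iii) can always be enforced: replace $r$ by $(r+U)/2$, with $U$ independent and uniform on $[-1,1]$. This gives $\Lambda=1$, halves $Q^*$ and preserves the optimal policies.

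## 3 EFFECT OF REGULARIZATION

### 3.1 THE HISTOGRAM FIT IS A SINKHORN AVERAGE

We first examine one fit. Suppose that $p_i$ is the point mass at bin $\ell_i$. Let $N_j$ be the number of samples in bin $j$, and let $\bar x_j$ be their mean feature. For a doubly stochastic $n\times n$ matrix $\Pi$, define

$$\mathrm{Ent}(\Pi)=\frac1n\sum_{m,i}\Pi_{mi}\log(n\Pi_{mi}),\qquad D(\Pi)=\frac1n\sum_j\Big\|\sum_{i:\ell_i=j}\Big(x_i-\sum_m\Pi_{mi}x_m\Big)\Big\|.$$

**Theorem 1.** *(Regularization Effect) Let $k$, the points $x_i$ in the unit ball and the labels $\ell_i$ be arbitrary. Let $f$ minimize (2) over $\mathcal F_B$, and put $w_i=f_{\ell_i}/N_{\ell_i}$ and $\Gamma_{mi}=w_i(x_m)$. Then $f(x)=\sum_iw_i(x)p_i$, and:*

*(1) $\Gamma$ is doubly stochastic, and is the unique minimizer of $\mathrm{Ent}+BD$ among such matrices.*

*(2) The averaging radius is determined by the within-bin variance of the features:*

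$$\Big|\frac1n\sum_{m,i}\Gamma_{mi}\|x_m-x_i\|^2-\frac2n\sum_i\|x_i-\bar x_{\ell_i}\|^2\Big|\le\frac{2+2d\log(5B)}{B}.$$

*(3) The weights are spread out: $\sum_{m,i}\Gamma_{mi}^2\le e\,(25B)^{d/2}$.*

The proof is in Appendix A. The matrix $\Gamma$ is the Sinkhorn scaling of $(e^{\theta_{\ell_i}^\top x_m})_{m,i}$. Part (1) is an instance of maximum entropy duality (Dudík et al., 2007). Related transport problems appear in Gozlan et al. (2017) and Carlier et al. (2022).

Parts (2) and (3) will control bias and variance. Stromme (2023) bounded the squared density of an entropic plan by a covering number, an approach that gives $B^d$ here. The minimax rate needs $B^{d/2}$.

### 3.2 CONNECTION WITH KERNEL-BASED RL

If every sample has its own bin, the within-bin variance vanishes. Define the **index weights** $w_1,\dots,w_n$ by minimizing (2) with $n$ classes and $\ell_i=i$. This is the one-class-per-example objective of Dosovitskiy et al. (2014). The index weights depend only on $x_1,\dots,x_n$ and $B$. From now on, $w$ denotes these weights.

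**Proposition 1.** *(Stability of the Fit)*

*(1) If $p_1,\dots,p_n$ have disjoint supports, every minimizer of (2) satisfies $f(x)=\sum_iw_i(x)p_i$ on the affine hull of $x_1,\dots,x_n$.*

*(2) Suppose the $p_i$ are point masses, and a fraction $\delta$ of the samples share their bin with another sample. If $f\in\mathcal F_B$ is within $\tau$ of the minimum loss, then*

$$\frac1n\sum_m\Big\|f(x_m)-\sum_iw_i(x_m)p_i\Big\|_1\le\sqrt{14B\delta+2\tau}.$$

The proof is in Appendix B. For full targets with disjoint supports, part (1) gives, up to a rounding error $H/k$ and on that affine hull,

$$Q_{t+1}(s,a)=\sum_iw_i(\mathbf x(s))\Big(r_i+\gamma\max_{a'}Q_t(s_i',a')\Big).$$

This is the update of kernel-based RL (Ormoneit & Sen, 2002), with a kernel chosen by the loss. It is a $\gamma$-contraction in the supremum norm, whatever the data distribution.

The next proposition shows that the kernel also behaves well at new states.

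**Proposition 2.** *Let $x_1,\dots,x_n$ be independent with any law $\mu$ on the unit ball, where $n\ge2$ and $1\le B\le n$. Then*

$$\mathbb E\int\sum_i\Big(w_i(x)\|x-x_i\|^2+w_i(x)^2\Big)\,d\mu(x)\le\varepsilon^2:=C_d\Big(\frac{\log(5B)}B+\frac{B^{d/2}+\log n}n\Big). \tag{3}$$

The proof is in Appendix C.

## 4 GUARANTEED GENERALIZATION AND A SHARP THRESHOLD

We now consider the whole iteration. Write $e_t(s)=\max_a|Q_t(s,a)-Q^*(s,a)|$.

**Theorem 2.** *(Universal Consistency) As $n\to\infty$, let $T\to\infty$ and $B\to\infty$ with $B=o(n^{1/(d+2)})$. Use either sampled targets with $k/(nB)\to\infty$, or full targets with $k\ge n^{2T+1}$. For every MDP, $\rho$ and feature map satisfying Assumption 1:*

*(1) $\mathbb E\int e_T\,d\rho\to0$ and $\mathbb E\int(V^*-V^{\pi_T})\,d\rho\to0$.*

*(2) If next actions are instead drawn from a fixed policy $\pi$, the return distributions are learned in Wasserstein distance:*

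$$\mathbb E\int\max_aW_1\big(Z_T(s,a),Z^\pi(s,a)\big)\,d\rho(s)\to0.$$

*With sampled targets, it suffices to minimize each loss up to an error $\tau_n\to0$.*

The proof is in Appendix D. Whenever $k/n\to\infty$, the choice $B=\min\{k/n,\,n^{1/(d+2)}\}^{1/2}$ works for sampled targets and requires no knowledge of the environment. No tuning of $B$ compensates for fewer bins.

**Theorem 3.** *(Necessity of Many Bins) Let $\mathcal S=\{-1,0,1\}$, $\mathbf x(s)=s$, and let $\rho$ be uniform. There is one action, and every transition terminates. The reward is uniform on $[\frac12,1]$ at $s=0$ and on $[-1,-\frac12]$ at $s=\pm1$. For either kind of target, every $T\ge1$, and every choice of $B$, even one depending on the data,*

$$\mathbb E\,e_T(0)\ge\frac1{640}\min\Big\{1,\frac nk\Big\}-o(1)\qquad\text{as }n,k\to\infty.$$

The proof is in Appendix E. The example satisfies Assumption 1 and embeds in every dimension, so the two theorems give an exact threshold.

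**Corollary 1.** *Let $k,T\to\infty$ with $n$. There is a schedule for $B$ under which sampled-target Z-fitted iteration has $\mathbb E\int e_T\,d\rho\to0$ on every problem with $d$ features satisfying Assumption 1 if and only if $k/n\to\infty$.*

The example separates three procedures that use the same features.

- Every affine value estimate has $L^1(\rho)$ error at least $1/2$, because $Q^*$ has second difference $-3$.
- The population histogram fit is constant in $s$ for every $k$. Indeed, $\mathbb E[\mathbf x(s)\mid\text{bin}]=0$, so zero slopes are stationary for the convex loss, whose optimal fitted probabilities are unique.
- The empirical histogram fit with $k/n\to\infty$ and the schedule above converges to $Q^*$.

## 5 RATE OF CONVERGENCE

For a rate, we strengthen coverage to the concentrability condition of Munos & Szepesvári (2008). Smoothness is required only of $Q^*$.

**Theorem 4.** *(Nearly Minimax Rate) Suppose Assumption 1(iii) holds, $P_a(s,\cdot)\le\kappa\rho$ for some $\kappa\ge1$ and all $(s,a)$, and*

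$$|Q^*(s,a)-Q^*(\tilde s,a)|\le L\|\mathbf x(s)-\mathbf x(\tilde s)\|\quad\text{for all }s,\tilde s,a.$$

*Let $n\ge2$ and $B=n^{2/(d+2)}$. Use sampled targets with $k\ge\Lambda Hn^3$, or full targets with $k\ge\Lambda Hn^{2T+1}$. Then*

$$\mathbb E\int e_T\,d\rho\le\gamma^TH+C_d\,\kappa|\mathcal A|H(H+L)\sqrt{\log n}\;n^{-1/(d+2)}.$$

*The policy loss $\mathbb E\int(V^*-V^{\pi_T})\,d\rho$ is at most $2\kappa H$ times this bound.*

The proof is in Appendix F. One-step episodes include Lipschitz regression in dimension $d$, whose minimax rate is $n^{-1/(d+2)}$ (Stone, 1982). Since $T=\lceil H\log n\rceil$ suffices, the dependence on the total sample size is optimal up to logarithms. With sampled targets, $k$ does not depend on $T$, so the guarantee holds however long the iteration runs.

## 6 DISCUSSIONS AND CONCLUSION

Theorem 1 holds for any number of bins, but consistency needs far more bins than the 51 commonly used on Atari. We therefore do not claim to explain those experiments. The threshold is sharp only for sampled targets, and we have not determined how many bins full targets need. Our analysis uses fresh batches and an explicit norm bound. Replay and the implicit bias of gradient descent remain open.

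We have shown that a linear-softmax head, trained by a convex histogram loss on fixed features, can act as a consistent and nearly optimal nonparametric RL method. With sampled targets, this happens on all problems satisfying Assumption 1 exactly when the number of bins per sample diverges. In that regime the loss produces a local, doubly stochastic average, and realizability and Bellman completeness become unnecessary.

## A PROOF OF THEOREM 1

We use two elementary facts throughout. First, a ball of radius $R$ in $\mathbb R^d$ can be partitioned into at most $(1+4R/h)^d$ sets of diameter at most $h$. Second, for $f\in\mathcal F_B$, each $\log f_j$ with $c_j>0$ is concave, with gradient $\theta_j-\sum_lf_l\theta_l$. Thus $\log f_j$ is $2B$-Lipschitz, and $f$ is $2B$-Lipschitz into $\ell^1$.

**Optimality conditions.** At a minimizer, occupied bins have $c_j>0$, since the loss is finite. Empty bins have $c_j=0$, since deleting them otherwise lowers the loss. Hence $f=\sum_iw_ip_i$.

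For an occupied bin, put $\hat x_j=N_j^{-1}\sum_mf_j(x_m)x_m$. The gradient of $\mathcal L$ in $\theta_j$ is $(N_j/n)(\hat x_j-\bar x_j)$. Optimality in $\log c_j$, and in $\theta_j$ over the ball, gives

$$\sum_mf_j(x_m)=N_j,\qquad \theta_j^\top(\bar x_j-\hat x_j)=B\|\bar x_j-\hat x_j\|. \tag{4}$$

The first equation shows that $\Gamma$ is doubly stochastic. Also, $\sum_m\Gamma_{mi}x_m=\hat x_{\ell_i}$.

**(1)** For doubly stochastic $\Pi$, let $G(\Pi)=n^{-1}\sum_{m,i}\Pi_{mi}\log(n\Gamma_{mi})$. Gibbs' inequality gives $\mathrm{Ent}(\Pi)\ge G(\Pi)$, with equality exactly at $\Gamma$.

The quantity $\log\Gamma_{mi}$ equals $\theta_{\ell_i}^\top x_m$ plus a function of $i$ and a function of $m$. Therefore

$$G(I)-G(\Pi)=\frac1n\sum_i\theta_{\ell_i}^\top\Big(x_i-\sum_m\Pi_{mi}x_m\Big)\le BD(\Pi),$$

with equality at $\Gamma$ by (4). Adding the two inequalities gives $\mathrm{Ent}(\Pi)+BD(\Pi)\ge G(I)$, with equality exactly at $\Gamma$.

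**(2)** Partition the unit ball into at most $(5B)^d$ cells of diameter at most $1/B$. Let $\Pi$ average uniformly over the samples within each cell. Then $\mathrm{Ent}(\Pi)\le d\log(5B)$ and $BD(\Pi)\le1$. Since $\mathrm{Ent}(\Gamma)\ge0$, part (1) yields $BD(\Gamma)\le1+d\log(5B)$.

Double stochasticity now gives

$$\frac1n\sum_{m,i}\Gamma_{mi}\|x_m-x_i\|^2=\frac2n\sum_ix_i^\top(x_i-\hat x_{\ell_i})=\frac2n\sum_i\|x_i-\bar x_{\ell_i}\|^2+\frac2n\sum_ix_i^\top(\bar x_{\ell_i}-\hat x_{\ell_i}).$$

The last term has absolute value at most $2D(\Gamma)$.

**(3)** Assign to the pair $(m,i)$ the point $\sqrt B\,x_m+\theta_{\ell_i}/\sqrt B$, which lies in the ball of radius $2\sqrt B$. Partition this ball into at most $(5\sqrt B)^d$ cells of diameter at most 2, and group the pairs by cell.

Let $(m,i)$ and $(m',i')$ belong to one group $J$. The inequality $u^\top v\le\|u+v\|^2/4$ gives

$$\frac{\Gamma_{mi}\Gamma_{m'i'}}{\Gamma_{mi'}\Gamma_{m'i}}=\exp\big((x_m-x_{m'})^\top(\theta_{\ell_i}-\theta_{\ell_{i'}})\big)\le e.$$

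Writing $\Gamma(J)$ for the sum of the entries in $J$, and summing over $(m',i')\in J$, we obtain

$$\Gamma_{mi}\,\Gamma(J)\le e\sum_{i'}\Gamma_{mi'}\sum_{m'}\Gamma_{m'i}=e.$$

Thus $\sum_{(m,i)\in J}\Gamma_{mi}^2\le e$. Sum over the groups. ∎

## B PROOF OF PROPOSITION 1

Let $(c_i,\theta_i)$ be the parameters of the index weights, with $\sum_ic_i=1$. Let $\mathcal L^*$ be their loss, and put $\hat x_i=\sum_mw_i(x_m)x_m$.

**(1)** The map $f^\circ=\sum_iw_ip_i$ belongs to $\mathcal F_B$: give each bin $j$ in the support of $p_i$ the parameters $(p_{ij}c_i,\theta_i)$.

Let $f\in\mathcal F_B$ have finite loss and slopes $\theta_j'$. For $j$ in the support of $p_i$, the function $\log(f_j^\circ/f_j)$ equals $(\theta_i-\theta_j')^\top x$ plus a function of $j$ and a function of $x$. Double stochasticity cancels the last two terms in

$$\mathcal L(f)-\mathcal L(f^\circ)-\frac1n\sum_mD_{\rm KL}\big(f^\circ(x_m)\,\|\,f(x_m)\big)=\frac1n\sum_{i,j}p_{ij}(\theta_i-\theta_j')^\top(x_i-\hat x_i)\ge0. \tag{5}$$

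The inequality follows from (4) and $\|\theta_j'\|\le B$. Hence every minimizer agrees with $f^\circ$ at the sample points, and so has the same nonzero coordinates. Log-ratios of these coordinates are affine in $x$, so agreement extends to the affine hull.

**(2)** The normalizer $\Psi(x)=\sum_ic_ie^{\theta_i^\top x}$ lies in $[e^{-B},e^B]$. Also, $w_i\le e^{4B}/n$ on the unit ball, because its sample average is $1/n$ and its logarithm is $2B$-Lipschitz.

Construct a competitor $\tilde f$ as follows. A bin containing only sample $i$ receives $(c_i,\theta_i)$. Every other bin $j$ receives $(N_je^{-B}/n,0)$. The new normalizer is at most $\Psi+\delta e^{-B}\le(1+\delta)\Psi$.

Thus $\tilde f_{\ell_i}(x_i)/N_{\ell_i}$ is at least $w_i(x_i)/(1+\delta)$ if sample $i$ is alone in its bin. Otherwise it is at least

$$\frac{e^{-2B}}{n(1+\delta)}\ge\frac{e^{-6B}w_i(x_i)}{1+\delta}.$$

With $A=n^{-1}\sum_i\log N_{\ell_i}$, it follows that

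$$\mathcal L(f)+A\le\mathcal L(\tilde f)+A+\tau\le\mathcal L^*+7B\delta+\tau.$$

Now split each occupied bin of $f$ equally among its samples, and keep the empty bins as extra classes. This gives a model $g$ of the form (1) whose loss for the labels $\ell_i=i$ is $\mathcal L(f)+A$. Apply (5) to those labels, extending $w$ by zero on the extra classes:

$$\frac1n\sum_mD_{\rm KL}\big(w(x_m)\,\|\,g(x_m)\big)\le7B\delta+\tau.$$

By Pinsker's and Jensen's inequalities, the average $\ell^1$ distance is at most $\sqrt{14B\delta+2\tau}$. Merging classes back into bins does not increase it. ∎

## C PROOF OF PROPOSITION 2

We use the theorem of Bronshtein (1976); see van der Vaart & Wellner (1996, Corollary 2.7.10). For $0<h\le1$, the convex 1-Lipschitz functions on the unit ball that vanish at 0 have a supremum-norm $h$-cover of size at most $\exp(C_dh^{-d/2})$.

Let $\mathcal G$ consist of the functions $g=e^{\phi_1-\phi_2}$ from the unit ball to $[1/(5n),1]$, where $\phi_1,\phi_2$ are convex and $3B$-Lipschitz. Approximate each of $\phi_1-\phi_1(0)$, $\phi_2-\phi_2(0)$ and $\log g(0)$ within $1/3$. Choose one member of $\mathcal G$ from each nonempty cell of this cover. We obtain a deterministic set $\mathcal G_0$ with

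$$\log|\mathcal G_0|\le C_d(B^{d/2}+\log n),$$

such that each $g\in\mathcal G$ is pointwise within a factor $e^2$ of a member of $\mathcal G_0$.

Let $\mu_n$ be the empirical measure. Since $e^{-u}\le1-u/2$ on $[0,1]$, every fixed $g\in\mathcal G_0$ satisfies $\mathbb E\exp(n\mu g/2-n\mu_ng)\le1$. By Jensen's inequality, $X=\max_{g\in\mathcal G_0}(\mu g/2-\mu_ng)$ has $\mathbb EX\le n^{-1}\log|\mathcal G_0|$. Simultaneously for all $g\in\mathcal G$,

$$\mu g\le2e^4\mu_ng+2e^2X. \tag{6}$$

We apply this to two data-dependent functions. With $\Psi$ as in Appendix B, the function $g_1=\sum_iw_i^2$ takes values in $[1/n,1]$ and satisfies

$$\log g_1=\log\sum_ic_i^2e^{2\theta_i^\top x}-2\log\Psi.$$

So $g_1\in\mathcal G$. The second function is

$$g_2(x)=\frac15\sum_iw_i(x)\big(\|x-x_i\|^2+1/B\big)\in[1/(5B),1].$$

The function $u\mapsto\log(\|u\|^2+1/B)$ is $\sqrt B$-Lipschitz, and its Hessian is at least $-4\|u\|^2(\|u\|^2+1/B)^{-2}I\succeq-BI$. A log-sum-exp of convex functions is convex. Hence $g_2\in\mathcal G$, with

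$$\phi_1=\log\sum_i\frac{c_i}5\big(\|x-x_i\|^2+1/B\big)e^{\theta_i^\top x+B\|x\|^2/2},\qquad \phi_2=\log\Psi+\frac B2\|x\|^2.$$

Theorem 1, with zero within-bin variance, gives $\mu_ng_1\le C_dB^{d/2}/n$ and $\mu_ng_2\le C_d\log(5B)/B$. Taking expectations in (6) proves (3). ∎

## D PROOF OF THEOREM 2

**Step 1: one iteration.** Fix an action $a$ and the batch that produces $Z_{t+1}(\cdot,a)$. Write $w_i(s)$ for its index weights at $\mathbf x(s)$, and put

$$\Delta(s)=\Big\|f(\mathbf x(s))-\sum_iw_i(s)p_i\Big\|_1.$$

Let $y_i$ be the draw of $Y_i$ for sampled targets, and the mean of the target $Y_i$ for full targets. Then $|y_i|\le H$ and $|\sum_jp_{ij}z_j-y_i|\le H/k$. Given the past and $s_1,\dots,s_n$, the $y_i$ are independent with means $\mathcal TQ_t(s_i,a)$. Since $|\mathcal TQ_t-Q^*|(\cdot,a)\le\gamma P_ae_t$,

$$|Q_{t+1}-Q^*|(s,a)\le\gamma\sum_iw_i(s)P_ae_t(s_i)+\xi_t(s,a), \tag{7}$$

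where

$$\xi_t(s,a)=H\Delta(s)+\frac Hk+\Big|\sum_iw_i(s)\big(y_i-\mathcal TQ_t(s_i,a)\big)\Big|+\sum_iw_i(s)\big|Q^*(s_i,a)-Q^*(s,a)\big|. \tag{8}$$

The weights depend only on the sampled states. So the third term has conditional second moment at most $H^2\sum_iw_i(s)^2$, and its expected $\rho$-integral is at most $H\varepsilon$ by (3). Under the hypotheses of the theorem, $\varepsilon\to0$.

**Step 2: shared bins.** Bins have width $2H/k$. By Assumption 1(iii), two sampled targets share a bin with probability at most $2\Lambda H/k$. Hence

$$\mathbb E\delta\le2\Lambda Hn/k,\qquad \mathbb P(\text{some bin is shared})\le\Lambda Hn^2/k. \tag{9}$$

For full targets, a minimizer gives no mass to bins outside all target supports. By induction, $Z_t(s,a)$ has at most $n^t$ atoms. Condition on the past, the states and the next state-action pairs. A union bound over pairs of samples and pairs of atoms gives, for $t<T$,

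$$\mathbb P(\text{some bin is shared})\le\Lambda Hn^{2T}/k. \tag{10}$$

Among $n+1$ points in $\mathbb R^d$, at most $d+1$ lie outside the affine hull of the others. Exchangeability and Proposition 1(1) therefore give, for exact minimizers,

$$\mathbb E\int\Delta\,d\rho\le2\,\mathbb P(\text{some bin is shared})+\frac{2(d+1)}{n+1}. \tag{11}$$

This tends to zero for full targets.

For sampled targets, let $\mu$ be the law of $\mathbf x(s)$ under $\rho$, and put $\omega_n=\mathbb EW_1(\mu,\mu_n)$. A partition into cells of diameter $h\le1$ gives $\omega_n\le h+\sqrt{(5/h)^d/n}$. Thus $\omega_n\le C_dn^{-1/(d+2)}$ and $B\omega_n\to0$. As a function of the features, $\Delta$ is $4B$-Lipschitz. Proposition 1(2) and (9) yield

$$\mathbb E\int\Delta\,d\rho\le\sqrt{28\Lambda HBn/k+2\tau_n}+4B\omega_n\to0.$$

**Step 3: bias.** Let $0\le g\le M$ be a function on $\mathcal S$ determined before the batch is drawn. The map $x\mapsto\sum_iw_i(x)g(s_i)$ is $2BM$-Lipschitz. By double stochasticity, its $\mu_n$-integral is $n^{-1}\sum_ig(s_i)$. Hence

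$$\mathbb E\int\sum_iw_i(s)g(s_i)\,d\rho(s)\le\mathbb E\int g\,d\rho+2BM\omega_n. \tag{12}$$

We now follow Stone (1977). An injective Borel map between standard Borel spaces has a Borel inverse on its image. So $Q^*(\cdot,a)=q\circ\mathbf x$ for a bounded Borel function $q$. Given $\alpha>0$, choose a bounded Lipschitz $\tilde q$ with $\int|q-\tilde q|\,d\mu\le\alpha$.

By (12) and (3), the last term of (8) has expected integral at most $2\alpha+\mathrm{Lip}(\tilde q)\,\varepsilon+o(1)$. Since $\alpha$ is arbitrary,

$$\max_{t<T}\max_a\mathbb E\int\xi_t(s,a)\,d\rho(s)\to0. \tag{13}$$

**Step 4: propagation.** If a finite measure $\nu$ has density $h$ with respect to $\rho$, then for $0\le g\le2H$ and every $M>0$,

$$\int g\,d\nu\le M\int g\,d\rho+2H\int_{\{h>M\}}h\,d\rho. \tag{14}$$

So uniformly bounded functions that tend to zero in expected $L^1(\rho)$ norm also do so in expected $L^1(\nu)$ norm.

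We claim that, for every fixed $j\ge0$,

$$\max_{j\le t\le T}\mathbb E\int(e_t-2H\gamma^j)_+\,d\rho\to0.$$

This holds for $j=0$ because $e_t\le2H$. Suppose it holds for $j$, and put $g_t=(e_t-2H\gamma^j)_+$. Marking each batch by its action, (7) gives

$$(e_{t+1}(s)-2H\gamma^{j+1})_+\le\sum_a\Big(\sum_iw_i^a(s)P_ag_t(s_i^a)+\xi_t(s,a)\Big).$$

By (12) and (13), the expected integral of the right side is at most $\sum_a\mathbb E\int g_t\,d(\rho P_a)+o(1)$, uniformly over $j\le t<T$. This tends to zero by (14) and Assumption 1(ii), which proves the claim.

Since $T\to\infty$, we have $\limsup\mathbb E\int e_T\,d\rho\le2H\gamma^j$ for every $j$. The limit is therefore zero.

Greediness gives $V^*(s)-Q^*(s,\pi_T(s))\le2e_T(s)$, and so

$$\int(V^*-V^{\pi_T})\,d\rho\le2\sum_{j\ge0}\gamma^j\int e_T\,d\big(\rho(P^{\pi_T})^j\big). \tag{15}$$

The $j$th measure is dominated by the fixed finite measure $\rho(\sum_aP_a)^j\ll\rho$. Each term tends to zero in expectation by (14), and is at most $4H\gamma^j$. Dominated convergence completes part (1).

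**Step 5: distributions.** Identify each law on $[-H,H]$ with its distribution function in $L^1[-H,H]$. The norm distance is then $W_1$. Repeat the argument with distribution functions in place of means, and with $e_t(s)=\max_aW_1(Z_t(s,a),Z^\pi(s,a))\le2H$. The required estimates are as follows.

- Coupling the reward, next state and next action shows that the Bellman image of $Z_t$ at $(s,a)$ is within $\gamma P_ae_t(s)$ of $Z^\pi(s,a)$.
- The fit and rounding errors total at most $H\Delta+H/k$.
- At each point of $[-H,H]$, the noise has conditional variance at most $\frac14\sum_iw_i^2$. Its norm therefore has expected $\rho$-integral at most $H\varepsilon$.
- Bounded Lipschitz maps are dense in $L^1(\mu;L^1[-H,H])$, so Step 3 applies.

The induction in Step 4 is unchanged, and proves part (2). ∎

## E PROOF OF THEOREM 3

Every target is the point mass at the bin of its reward, so only the last batch matters. Take $k\ge16H$. Then samples from state 0 occupy bins with centres at least $3/8$, and the other samples occupy bins with centres at most $-3/8$. Call these the positive and negative bins.

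Let $n_s$ count the samples from state $s$, let $N_j^s$ count those in bin $j$, and put $m_j^s=n_sf_j(s)$. We work on the event that every $n_s$ lies in $[n/4,n/2]$, which has probability $1-o(1)$.

**Shared bins move mass to the wrong state.** For each negative bin $j$, we claim that

$$m_j^0\ge\tfrac25\min\{N_j^+,N_j^-\}. \tag{16}$$

By (4), $m_j^-+m_j^0+m_j^+=N_j^-+N_j^+$. Consider the sign of

$$N_j(\bar x_j-\hat x_j)=(N_j^+-N_j^-)-(m_j^+-m_j^-).$$

If it is zero, then $m_j^0+2m_j^\pm=2N_j^\pm$ for both signs. Concavity of $\log f_j$ gives $f_j(\pm1)\le f_j(0)$ for at least one sign. For that sign $m_j^\pm\le2m_j^0$, which proves (16).

If it is positive, then $m_j^0+2m_j^-\ge2N_j^-$, and (4) forces $\theta_j=B$. Thus $f_j$ is nondecreasing, so $m_j^-\le2m_j^0$ and (16) follows again. The negative case is symmetric.

**This mass lowers the value.** Let $M$ be the sum of $m_j^0$ over negative bins, and let $S=\sum_j\min\{N_j^+,N_j^-\}$. Then $M\ge2S/5$. In positive bins $m_j^0\le N_j^0$ by (4), and these deficits sum to $M$. If $\bar r$ is the mean observed reward at state 0, then

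$$Q_T(0)\le\bar r+\frac Hk-\frac{3M}{4n_0}\le\bar r+\frac Hk-\frac{3S}{5n}. \tag{17}$$

**Shared bins are frequent.** Consider a bin contained in $[-1,-\frac12]$. A sample comes from state $+1$ and falls in this bin with probability $p=4H/(3k)$, and likewise for state $-1$. There are at least $k/(8H)=1/(6p)$ such bins.

Form disjoint blocks of $b=\min\{n,\lfloor1/(4p)\rfloor\}$ samples. For large $n,k$ we have $b\ge2$ and $bp\ge\min\{np,1/8\}$, and there are at least $n/(2b)$ blocks. In one block, the bin receives exactly one sample of each sign with probability

$$b(b-1)p^2(1-2p)^{b-2}\ge b^2p^2/4.$$

The minimum of two counts is superadditive over blocks. Hence

$$\mathbb ES\ge\frac{n\,bp}{48}\ge\frac n{384}\min\Big\{1,\frac nk\Big\}.$$

Finally, $S\le n$, and the bounded variable $\bar r$ converges in probability to $Q^*(0)$. Taking expectations in (17) proves the theorem. ∎

## F PROOF OF THEOREM 4

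Equations (7)–(11) do not use injectivity or the schedule of Theorem 2. By (9) or (10), each fit has a shared bin with probability at most $1/n$. Hence (11) gives $\mathbb E\int\Delta\,d\rho\le C_d/n$.

For $B=n^{2/(d+2)}$, Proposition 2 gives $\varepsilon\le C_d\sqrt{\log n}\,n^{-1/(d+2)}$. The third term of (8) has expected integral at most $H\varepsilon$. By the Lipschitz assumption and Cauchy–Schwarz, the fourth has expected integral at most $L\varepsilon$. With $\xi_t(s)=\sum_a\xi_t(s,a)$, we obtain

$$\mathbb E\int\xi_t\,d\rho\le\zeta:=C_d|\mathcal A|(H+L)\sqrt{\log n}\;n^{-1/(d+2)}.$$

Set $u_0=H$ and $u_{t+1}=\gamma u_t+\kappa\int\xi_t\,d\rho$. We show by induction that $P_ae_t(s)\le u_t$ for all $(s,a)$, and that $\int e_t\,d\rho\le u_t$.

Both statements hold at $t=0$, since $e_0\le H$. If they hold at $t$, then (7) gives $e_{t+1}\le\gamma u_t+\xi_t$. Integrating against $P_a(s,\cdot)\le\kappa\rho$, and against $\rho$, proves them at $t+1$. Therefore

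$$\mathbb E\int e_T\,d\rho\le\mathbb Eu_T\le\gamma^TH+\kappa H\zeta.$$

Every measure in (15) is at most $\kappa\rho$, which gives the bound on the policy loss. ∎
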